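\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\biboptions{sort&compress,numbers,square}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{cited}{Theorem M}
\DeclareMathOperator{\Cdim}{Cdim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Mod}{Mod}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Wst}{W_{\mathrm{st}}}
\newcommand{\Wtm}{W_{\mathrm{tm}}}

\begin{document}
\begin{frontmatter}

\title{Complexity of direct solvers on $h$-refined grids towards singularities of arbitrary shape: conformal dimension and the space--time threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimally ordered Gaussian elimination for continuous finite elements of fixed degree on $1$-irregular hypercubic grids refined towards an arbitrary compact set $S$.
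Let $\beta$ be the exponent of the operation count as a function of the number of unknowns, in the worst case over all such grids and all initial elements.
If $S$ has conformal Assouad dimension $Q\ge1$, we prove that
$\max\{1,3\frac{Q-1}{2Q-1}\}\le\beta\le\max\{1,3\frac{Q-1}{Q}\}$.
Both bounds are attained for every $Q>1$, in a suitable ambient dimension.
The lower bound needs no regularity, connectivity or self-similarity of $S$.
We then compare space--time formulations with time--marching schemes for every Ahlfors $s$-regular singularity carried by a bi-Lipschitz motion and refined to a fixed level.
Space--time elimination is asymptotically cheaper for $s=0$, of the same order for $0<s<1$, and more expensive for $s\ge1$. For $s>1$ it loses by a power of the number of unknowns, whatever ordering is used.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A time-dependent problem with a moving singularity can be discretized on one adaptive space--time mesh, or on a sequence of adaptive spatial meshes. If a direct solver is used, the choice depends on how the shape of the singularity affects the cost of elimination. Skotniczny, Paszy\'nska, Rojas and Paszy\'nski \cite{SPRP} studied this question for singularities of integer dimension $q$. They constructed orderings whose cost is linear in the number $N$ of unknowns for $q\le1$, and $\mathcal O(N^{3(q-1)/q})$ for $q\ge2$. These estimates favour the space--time formulation for a travelling point, and time marching for a travelling edge or face. They are upper bounds for particular orderings. They leave open which property of a general singularity forces a direct solver to be expensive, and where the boundary between the two methods lies.

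In this work the singularity is any compact set, and the cost is minimized over all orderings. The metric dimension then gives only an upper bound: there are curves of dimension close to two around which every mesh can be factorized in linear time. The reason is that elimination sees which elements touch, and does not see their sizes. This suggests minimizing the dimension over all changes of metric that distort shapes by a bounded amount. The result is the \emph{conformal dimension}. We show that it bounds the cost from both sides.

Our findings are the following.
\begin{itemize}
\item For every compact set of conformal dimension $Q\ge1$, the worst-case exponent of the cost lies between $\max\{1,3\frac{Q-1}{2Q-1}\}$ and $\max\{1,3\frac{Q-1}{Q}\}$ (Theorem~\ref{t:main}). The worst case is taken over all meshes refined towards the set, with any initial element. Thus the cost is always linear if $Q<3/2$, and is superlinear on some meshes if $Q>2$. Both bounds and both thresholds are optimal (Theorem~\ref{t:sharp}).
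\item For a regular $s$-dimensional singularity of any shape, carried by a bi-Lipschitz motion and refined to a fixed level, space--time elimination costs at most a constant times as much as time marching if and only if $s<1$ (Theorem~\ref{t:st}). Substituting $q=s+1$ in the formula of \cite{SPRP} would place this threshold at $s=1/2$.
\end{itemize}

Section 2 reviews earlier work and defines the meshes and the cost. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. \ref{a:upper} constructs separators, and \ref{a:lower} proves the general lower bound. \ref{a:sharp} treats the extremal singularities, and \ref{a:st} compares the two discretizations.

\section{Preliminaries}
\subsection{Earlier complexity results and assumptions}
For regular grids, nested dissection and the matching lower bounds are classical \cite{George,HMR}. The method extends to graphs with small separators \cite{LRT}, including well-shaped meshes \cite{MTTV}, with an exponent determined by the ambient dimension. Meshes refined towards points, edges and faces were analysed in \cite{PPC}, and higher integer dimensions in \cite{SPRP}. Separators and treewidth of graphs built on fractals are studied in \cite{SSS,GS,LT}.

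The closest results concern separation profiles \cite{BST} of hyperbolic cones. The cone over a set is a graph similar to an infinitely refined mesh around it. Hume, Mackay and Tessera bounded the separation exponent from above by $1-1/Q$ for Ahlfors regular boundaries of conformal dimension $Q$ \cite{HMT22}. They also obtained matching lower bounds from Poincar\'e inequalities \cite{HMT20}. Our upper bound, and the example attaining it, are mesh versions of these results.

Hume and Mackay \cite{HM} proved the lower exponent $(Q-1)/(2Q-1)$ for round trees, whose model boundary is a Cantor set times an interval. They, and independently Bensaid, Genevois and Tessera \cite{BGT}, obtained a positive exponent for one-ended hyperbolic groups that are not virtually surface groups and do not split over two-ended subgroups. These lower bounds use additional structure of the boundary. We prove that the exponent of round trees is a lower bound for \emph{every} compact set. To our knowledge this result, the matching upper bound for products, and Theorem~\ref{t:st} are new.

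We count the operations of classical elimination with diagonal pivots on the symmetric sparsity pattern, ignoring cancellations. The time needed to find the ordering is not counted. The polynomial degree and the ambient dimension $d$ are fixed. The constants in $\lesssim$ and $\approx$ may depend on these, on the singularity and on fixed exponents, but never on the mesh. Distances in $\R^d$ are measured in the maximum norm.

\subsection{Construction of an $h$-adaptive mesh}
All cubes are closed and axis-parallel. We write $h_c$ for the side of a cube $c$, and $\lambda c$ for the concentric cube of side $\lambda h_c$. Cubes \emph{touch} if they intersect. A \emph{mesh} is a finite partition of a \emph{root} cube $R$ into dyadic subcubes, called \emph{elements}. Their proper dyadic ancestors are the \emph{split} cubes. The mesh is \emph{$1$-irregular} if the sides of touching elements differ by a factor of at most two. Equivalently, if $c$ is split, then so is every dyadic subcube of side $2h_c$ touching $c$.

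Let $S\subset\R^d$ be compact and non-empty. A \emph{marking} is a finite family $T$ of dyadic subcubes of $R$ that meet $S$, containing $R$ and closed under taking parents. Let $M(T)$ be the coarsest $1$-irregular mesh in which all marked cubes are split. The meshes $M(T)$, for all roots and all markings, are the meshes \emph{refined towards $S$}. Marking all cubes of levels $0,\dots,r-1$ that meet $S$ gives the mesh $\mathcal G_S(r)$ considered in \cite{SPRP}.

The dyadic subcubes that touch a marked cube of their own size satisfy the second form of the $1$-irregularity rule. This gives the first of the following properties; the second follows directly from the rule.
\begin{itemize}
\item[(M1)] Every split cube of $M(T)$ touches a marked cube of the same size. Hence $|T|\le|M(T)|\le6^d|T|$.
\item[(M2)] An element touching a split cube $c$ has side at most $h_c$.
\end{itemize}

Some lemmas apply to a wider class. A mesh is \emph{graded at $S$} if it is $1$-irregular, its root is split, and each split cube $c$ is contained in the closed ball of radius $2h_c$ about a point $x_c\in S$. By (M1), meshes refined towards $S$ are graded at $S$. For an element $e$, let $x_e$ be the point chosen for its parent. We call elements and split cubes \emph{cells}. Every point of a cell $c$ is within $4h_c$ of $x_c$.

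\subsection{Sparse Gaussian elimination}
Fix an ordering of the vertices of a graph $G$. Let $D_v$ be the component of $v$ in the subgraph induced by $v$ and its predecessors. The \emph{front} of $v$ consists of $v$ and the neighbours of $D_v$ outside $D_v$. It is the non-zero pattern of the column of $v$ in the triangular factor. With $f_v$ its size, put
\[
W(G)=\min\sum_v f_v^2,\qquad \tau(G)=\min\max_v f_v ,
\]
where the minima are over all orderings. Up to a constant factor, $W$ is the optimal operation count. The number $\tau$ is the treewidth plus one. We use the following standard facts.

\begin{lemma}\label{l:elim}
\begin{itemize}
\item[(a)] If $G_i$ are disjoint subgraphs of $G$, then $W(G)\ge\frac13\sum_i\tau(G_i)^3$.
\item[(b)] For any ordering, deleting the vertices with $f_v>k$ leaves a graph with $\tau\le k$.
\item[(c)] Let the vertices carry non-negative masses of total at most one, and let $L\ge1$ be an integer. One can delete at most $L\tau(G)$ vertices so that each component has mass at most $1/L$.
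\item[(d)] Assign to each vertex $u$ of a graph $H$ a non-empty connected set $B_u\subset G$. Suppose that the sets of adjacent vertices intersect or are adjacent, and that each vertex of $G$ lies in at most $b$ sets. Then $\tau(H)\le b\,\tau(G)$ and $W(H)\le b^3W(G)$.
\end{itemize}
\end{lemma}

\begin{proof}
Restricting an ordering to a subgraph does not enlarge fronts, which gives (b). A front of size $f$ becomes a clique, so its vertices have fronts of sizes at least $f,f-1,\dots,1$. This gives (a).

For (c), take an ordering attaining $\tau(G)$ and the first $v$ for which $D_v$ has mass above $1/L$. Delete the front of $v$. This cuts off the components of $D_v-v$, each of mass at most $1/L$. Repeat on the rest of the graph. There are fewer than $L$ rounds.

For (d), order $G$, and order the vertices $u$ of $H$ by the last vertex $g(u)$ of $B_u$. If $u'$ is in the front of $u$, then $B_{u'}$ meets or is adjacent to $D_{g(u)}$, and it contains a vertex not earlier than $g(u)$. Being connected, it meets the front of $g(u)$. Hence $f_u\le bf_{g(u)}$. Finally, the map $g$ is at most $b$-to-one.
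\end{proof}

We identify a mesh, or any set of its elements, with the graph in which touching elements are adjacent. For $1$-irregular meshes the degree is at most $4^d$. We assume that the support of each basis function is a connected union of boundedly many elements, that each element lies in boundedly many supports, and that any two touching elements lie in a common support. This holds for the full basis of continuous tensor-product elements of fixed degree with constrained hanging nodes. Apply Lemma~\ref{l:elim}(d) in both directions, assigning to a function its support and to an element the functions living on it. It follows that the matrix graph and the mesh have the same size, $\tau$ and $W$, up to constant factors. From now on we work with the mesh.

\subsection{Time complexity of tree-based orderings}
Let $G$ be a connected graph of bounded degree with $N$ vertices, and fix $\kappa>0$. Start with the \emph{piece} $A=G$. In each piece $A$ choose a separator $X_A$ such that the components of $A-X_A$ have at most $(1-\kappa)|A|$ vertices. These components are the children of $A$. The resulting tree plays the role of the element partition tree of \cite{SPRP}, and we eliminate the separators in post-order. The next estimate is a variant of those in \cite{LRT,Gilbert,AKR}.

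\begin{lemma}\label{l:nd}
We have $W(G)\lesssim\log^3(2N)\sum_A|X_A|^3$. If $|X_A|\lesssim|A|^\alpha$ for all pieces, with $\alpha>0$, then $\tau(G)\lesssim N^\alpha$ and
\[
W(G)\lesssim N\quad(\alpha<1/3),\qquad W(G)\lesssim N^{3\alpha}\log^4(2N)\quad(\alpha\ge1/3).
\]
\end{lemma}

\begin{proof}
Put $b_0(P)=|X_P|$. For $i\ge1$, let $b_i(P)$ count the neighbours of the piece $P$ in the separator of its $i$-th ancestor. For $v\in X_P$ we have $f_v\le\sum_ib_i(P)$. Summing a geometric series gives the bound on $\tau$.

The pieces $P$ lying $i$ generations below $A$ are disjoint. They satisfy $b_i(P)\le|X_A|$ and, by the degree bound, $\sum_Pb_i(P)\lesssim|X_A|$. The triangle inequality in $\ell^3$ therefore gives
\[
W(G)^{1/3}\le\sum_{i\ge0}\Big(\sum_Pb_i(P)^3\Big)^{1/3}
\lesssim\sum_{i\ge0}\Big(\sum_{\operatorname{height}(A)\ge i}|X_A|^3\Big)^{1/3}.
\]
The tree has height $\mathcal O(\log 2N)$, and pieces of equal height are disjoint. This proves the first claim and the case $\alpha\ge1/3$. A piece of height $j$ has at least $(1-\kappa)^{-j}$ vertices. For $\alpha<1/3$, the pieces of height $j$ thus contribute $\lesssim N(1-\kappa)^{j(1-3\alpha)}$, and both sums are geometric.
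\end{proof}

\subsection{Dimensions of a singularity}
A metric space has \emph{covering exponent $p$} if each ball of radius $\rho$ can be covered by $\lesssim(\rho/t)^p$ balls of radius $t$, for all $0<t\le\rho$. The infimum of such $p$ is the Assouad dimension. A compact space is (Ahlfors) \emph{$s$-regular} if it carries a measure giving mass $\approx\rho^s$ to each ball of radius $\rho\le1$. It then has covering exponent $s$. The $0$-regular spaces are the finite ones.

A metric $\theta$ on $S$ is \emph{quasisymmetric} if, for some homeomorphism $\omega$ of $[0,\infty)$,
\[
\frac{\theta(x,y)}{\theta(x,z)}\le\omega\Big(\frac{|x-y|}{|x-z|}\Big)\qquad(x,y,z\in S,\ x\ne z).
\]
The \emph{conformal (Assouad) dimension} $\Cdim S$ is the infimum of the Assouad dimensions of $(S,\theta)$ over these metrics; see \cite{MT}.

We need a description of this number in terms of paths. For $i\ge0$, let $V_i$ be a maximal $2^{-i}$-separated subset of $S$. Join two points of $V_i$ if the balls in $S$ of radius $32\cdot2^{-i}$ about them intersect. For $x\in V_i$, let $\Gamma_{i,k}(x)$ be the family of paths in $V_{i+k}$ that start in the open ball $B(x,2^{-i})$ and end outside $B(x,2^{1-i})$. Put
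\[
\Mod_p\Gamma=\min\Big\{\sum_v\psi(v)^p:\ \psi\ge0,\ \sum_{v\in\gamma}\psi(v)\ge1\text{ for all }\gamma\in\Gamma\Big\},
\]
and $\Lambda_k(p)=\sup_{i,x}\Mod_p\Gamma_{i,k}(x)$. The following theorem of Murugan \cite{Murugan} extends work of Carrasco Piaggio \cite{CP} and of Keith and Kleiner. It holds for all compact doubling spaces, and hence for $S$.

\begin{cited}
\textup{(a)} The infimum defining $\Cdim S$ is unchanged if one allows only $\omega(t)=C\max\{t^a,t^{1/a}\}$ with $C\ge1$ and $0<a\le1$.

\textup{(b)} $\Cdim S=\inf\{p>0:\liminf_{k\to\infty}\Lambda_k(p)=0\}$.
\end{cited}

\section{Computational complexities of direct solvers}
\subsection{Singularities of arbitrary shape}
Let $\alpha(S)$ and $\beta(S)$ be the infima of the positive exponents for which
\[
\tau(M)\lesssim|M|^\alpha\qquad\text{and}\qquad W(M)\lesssim|M|^\beta,
\]
respectively, hold for all meshes $M$ refined towards $S$. The root is arbitrary, and the depth of refinement may vary along $S$. Like the conformal dimension, these exponents therefore take all locations and scales of $S$ into account.

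\begin{theorem}\label{t:main}
Let $S\subset\R^d$ be compact and non-empty, and put $Q=\max\{1,\Cdim S\}$. Then
\begin{equation}\label{e:main}
\beta(S)=\max\{1,3\alpha(S)\},\qquad
\frac{Q-1}{2Q-1}\le\alpha(S)\le\frac{Q-1}{Q}.
\end{equation}
If $Q<3/2$, then $W(M)\lesssim|M|$ for all meshes refined towards $S$. If $Q>2$, then $\beta(S)>1$.
\end{theorem}

\begin{theorem}\label{t:sharp}
For every real $Q>1$ there are $d$ and compact sets $S_-,S_+\subset\R^d$, both of conformal dimension $Q$, with
\[
\alpha(S_-)=\frac{Q-1}{2Q-1},\qquad\alpha(S_+)=\frac{Q-1}{Q}.
\]
In particular, neither threshold in Theorem~\ref{t:main} can be improved.
\end{theorem}

The lower bound uses exponents on both sides of $Q$. In outline, and up to arbitrarily small losses in exponents, the argument is as follows. Exponents below $Q$ produce a mesh with $m^{Q/(Q-1)}$ elements that carries a fractional packing of $m$ long curves. Exponents above $Q$ show that deleting $m$ elements leaves at most $m^{1-1/Q}$ long components. If all parts of the mesh had very small fronts, we could separate the curves into more groups than this.

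\subsection{Space--time formulations and time--marching schemes}
Let $K\subset[0,1]^{d-1}$ be compact. Let $\Psi$ be a bi-Lipschitz homeomorphism of $[0,1]^d$ onto itself that preserves the last coordinate, which is time. The travelling singularity is
\[
S=\Psi(K\times[0,1]).
\]
As in \cite{SPRP}, the space--time formulation uses $\mathcal G_S(r)$ with root $[0,1]^d$. The time--marching scheme uses its $2^r$ cross-sections $M_1,\dots,M_{2^r}$, taken at the times $(i-\frac12)2^{-r}$. Put
\[
N=|\mathcal G_S(r)|,\qquad\Wst=W(\mathcal G_S(r)),\qquad\Wtm=\sum_iW(M_i).
\]

\begin{theorem}\label{t:st}
Let $K$ be $s$-regular and $r\ge1$. Then $N\approx2^{r(s+1)}$, and the estimates in Table~\ref{tab:st} hold. In particular, $\Wst\lesssim\Wtm$ for all $r$ if and only if $s<1$. For $s<1$, the bound $W(M)\lesssim|M|$ holds for every mesh refined towards $S$.
\end{theorem}

\begin{table}[ht]
\centering
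\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
dimension of $K$ & $\Wst$ & $\Wst/\Wtm$\\ \hline
$s=0$ & $\approx N$ & $\approx1/r$\\ \hline
$0<s<1$ & $\approx N$ & $\approx1$\\ \hline
$s=1$ & $\gtrsim rN$ & $\gtrsim r$\\ \hline
$s>1$ & $\gtrsim2^{r(s-1)/(s+1)}N$ & $\gtrsim r^{-5}\,2^{r(s-1)/(s+1)^2}$\\ \hline
\end{tabular}
\caption{Optimally ordered elimination for a travelling $s$-regular singularity.}
\label{tab:st}
\end{table}

The first row is the travelling point of \cite{SPRP}. The last row holds although $s$ determines neither cost: its proof includes a direct inequality between $\Wst$ and $\Wtm$.

\section{Examples}
Table~\ref{tab:ex} compares the true exponent with the one obtained by inserting the metric dimension $q$ in the formula of \cite{SPRP}. In the first row, a snowflake curve is a bi-Lipschitz image of $[0,1]$ with the metric $|x-y|^{1/q}$, and Theorem~\ref{t:main} applies. The other rows follow from \ref{a:sharp}; the Cantor sets are self-similar with separated pieces. The last two singularities both fit in four-dimensional space--time and have the same metric and conformal dimensions.

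\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
singularity & $q$ & $\Cdim$ & $3(q-1)/q$ & $\beta$\\ \hline
snowflake curve & $1.9$ & $1$ & $1.42\ldots$ & $1$\\ \hline
middle-thirds Cantor set $\times[0,1]$ & $1.63\ldots$ & $q$ & $1.16\ldots$ & $1$\\ \hline
$2$-regular Cantor set $\times[0,1]$ & $3$ & $3$ & $2$ & $6/5$\\ \hline
hyperface $[0,1]^3$ & $3$ & $3$ & $2$ & $2$\\ \hline
\end{tabular}
\caption{Exact cost exponents for four singularities.}
\label{tab:ex}
\end{table}

\section{Conclusions}
The conformal dimension of a compact singularity bounds the worst-case cost of elimination from above and from below, and no better bounds in terms of this dimension are possible. For regular travelling singularities, space--time elimination is competitive with time marching exactly below spatial dimension one.

The lower bounds concern classical elimination on symmetric patterns and isotropic elements. They do not cover iterative solvers, low-rank compression or fast matrix multiplication. We have not determined which further geometric property fixes the position of $\alpha(S)$ within the interval in \eqref{e:main}.

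\appendix
\section{Separators for meshes refined towards an arbitrary singularity}\label{a:upper}
\subsection{Weights of cells}
For $p>1$, a \emph{$p$-weight} on $S$ consists of a metric $\theta$ with covering exponent $p$ and a function $w:S\times(0,\infty)\to(0,\infty)$ such that, for some $0<a\le1$:
\begin{itemize}
\item[(W1)] $t^aw(x,h)\le w(x,th)\le t^{1/a}w(x,h)$ for $t\ge1$;
\item[(W2)] $\theta(x,y)\approx w(x,|x-y|)$ for $x\ne y$;
\item[(W3)] $w(x,h)\approx w(y,h)$ if $|x-y|\le h$.
\end{itemize}
If $S$ itself has covering exponent $p$, we can take $\theta(x,y)=|x-y|$ and $w(x,h)=h$. The general construction is in the spirit of the extension of quasisymmetries to hyperbolic cones in \cite{BS}.

\begin{lemma}\label{l:weight}
There is a $p$-weight on $S$ for every $p>\max\{1,\Cdim S\}$.
\end{lemma}

\begin{proof}
We may assume that $S$ has at least two points. Theorem M(a) gives a metric $\theta$ with covering exponent $p$ and distortion $C\max\{t^a,t^{1/a}\}$. Put
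\[
\varphi(t)=\min\{t^a,t^{1/a}\},\qquad w(x,h)=\sup_{y\ne x}\theta(x,y)\,\varphi\big(h/|x-y|\big).
\]
The distortion bound gives $\theta(x,z)\le w(x,|x-z|)\le C\theta(x,z)$, which is (W2). Property (W1) is inherited from $\varphi$. It implies that $w$ is finite and that $\varphi(h/u)w(x,u)\le w(x,h)$ for all $h,u>0$.

For (W3), let $0<\delta=|x-x'|\le h$, let $y\ne x$, and put $u=|x-y|$. If $u\ge\delta$, then
\[
\theta(x,y)\le\theta(x',x)+\theta(x',y)\le2w(x',2u)\lesssim w(x',u),
\]
so $\theta(x,y)\varphi(h/u)\lesssim w(x',h)$. If $u<\delta$, then $\varphi(h/u)=\varphi(h/\delta)\varphi(\delta/u)$, and
\[
\theta(x,y)\varphi(h/u)\le w(x,\delta)\varphi(h/\delta)\lesssim\theta(x,x')\varphi(h/\delta)\le w(x',h).
\]
Take the supremum over $y$, and then exchange $x$ and $x'$.
\end{proof}

Given a $p$-weight and a mesh graded at $S$, put $w(c)=w(x_c,h_c)$ for each cell $c$.

\begin{lemma}\label{l:cells}
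\begin{itemize}
\item[(a)] If cells $c,c'$ intersect and $t=h_{c'}/h_c\le1$, then $\theta(x_c,x_{c'})\lesssim w(c)$ and $t^{1/a}w(c)\lesssim w(c')\lesssim t^aw(c)$.
\item[(b)] For $x\in S$ and $0<t\le\rho$, there are $\lesssim(\rho/t)^p$ cells with $\theta(x,x_c)\le\rho$ and $t/2<w(c)\le t$.
\item[(c)] Let $F$ be a family of cells with $\theta(x,x_c)+w(c)\le\rho$. If each interval $(t/2,t]$ contains the weights of at most $n$ members of $F$, then $\sum_{c\in F}w(c)\lesssim\rho\,n^{1-1/p}$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) we have $|x_c-x_{c'}|\le8h_c$, and the claims follow from (W1)--(W3).

For (b), cover the $\theta$-ball by $\lesssim(\rho/t)^p$ balls of radius $t$. Suppose that the points of two counted cells $c,c'$ lie in the same small ball. Then (W2) and (W1) give $|x_c-x_{c'}|\lesssim h_c$. Consequently $w(x_{c'},h_c)\approx t\approx w(x_{c'},h_{c'})$, and (W1) gives $h_{c'}\approx h_c$. For a given $c$, only boundedly many dyadic cubes $c'$ satisfy these two conditions.

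By (b), the sum in (c) is $\lesssim\sum_{i\ge0}2^{-i}\rho\min\{n,2^{ip}\}\lesssim\rho\,n^{1-1/p}$.
\end{proof}

\subsection{Construction of a separator}
We cut along a random sphere in the new metric, following \cite{HP,HMT22}.

\begin{proposition}\label{p:sep}
Suppose that $S$ has a $p$-weight. There is $\kappa>0$ such that, from any set $U$ of $n$ elements of a mesh graded at $S$, one can delete $\lesssim n^{1-1/p}$ elements and leave components of size at most $(1-\kappa)n$.
\end{proposition}

\begin{proof}
For bounded $n$, delete everything. Otherwise put
\[
g_x(e)=\theta(x,x_e)+w(e),\qquad U(x,\rho)=\{e\in U:g_x(e)\le\rho\}.
\]
Choose $x,\rho$ with $|U(x,\rho)|\ge\kappa n$ and with $\rho$ less than twice the infimum of such radii. By Lemma~\ref{l:cells}(b), boundedly many elements of $U(x,2\rho)$ have weight above $\rho/4$. The others are covered by boundedly many sets $U(y,\rho/2)$, each of size less than $\kappa n$. Hence $|U(x,2\rho)|\le n/2$ if $\kappa$ is small and $n$ is large.

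Choose $u$ uniformly in $[\rho,2\rho]$, and delete the elements of $U(x,u)$ that have a neighbour in $U\setminus U(x,u)$. The components then have the required size. By Lemma~\ref{l:cells}(a) and $1$-irregularity, a deleted element satisfies $g_x(e)\le u\le g_x(e)+Cw(e)$. This has probability $\lesssim w(e)/\rho$. By Lemma~\ref{l:cells}(c), the expected number of deleted elements is $\lesssim n^{1-1/p}$.
\end{proof}

\section{Lower bounds over all orderings}\label{a:lower}
\subsection{Long components and large fronts}
We call a subset of the root $R$ \emph{long} if its diameter is at least $h_R/8$. A set of elements is long if its union is long.

\begin{lemma}\label{l:long}
Suppose that $S$ has a $p$-weight and that $M$ is graded at $S$. For every $X\subset M$, the graph $M-X$ has $\lesssim(1+|X|)^{1-1/p}$ long components.
\end{lemma}

\begin{proof}
We may assume $X\ne\emptyset$. Let $F$ be the family of proper ancestors of elements of $X$. By Lemma~\ref{l:cells}(a), each element has boundedly many ancestors with weight in a given interval $(t/2,t]$. Also $\theta(x_R,x_c)+w(c)\lesssim w(R)$ for every cell $c$. Lemma~\ref{l:cells}(c) gives
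\begin{equation}\label{e:anc}
\sum_{c\in F}w(c)\lesssim w(R)\,|X|^{1-1/p}.
\end{equation}
Call a child of a member of $F$ a \emph{tile} if it is not itself in $F$. The tiles are cells, they partition $R$, and their total weight also satisfies the bound \eqref{e:anc}. A tile is either an element of $X$ or contains no element of $X$. In the second case its elements lie in one component of $M-X$. Thus each component is a union of tiles.

It remains to show that the tiles of a long component have total weight $\gtrsim w(R)$. Such a component contains a chain $c_1,\dots,c_l$ of distinct, consecutively touching tiles joining two points at distance at least $h_R/8$. If $c_1$ or $c_l$ has side at least $h_R/128$, its weight is $\gtrsim w(R)$. Otherwise $|x_{c_1}-x_{c_l}|\ge h_R/16$. Then (W1)--(W3), the triangle inequality and Lemma~\ref{l:cells}(a) give
\[
w(R)\lesssim\theta(x_{c_1},x_{c_l})\lesssim\sum_iw(c_i).\qedhere
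\]
\end{proof}

For $m\ge1$, we call a mesh \emph{$m$-thick} if there is a random long curve in its root, taking finitely many values, that meets each element with probability at most $1/m$.

\begin{proposition}\label{p:thick}
Suppose that $S$ has a $p$-weight, and that $M$ is $m$-thick and graded at $S$. Then $\tau(M-X)\gtrsim m^{1/p}$ for every $X\subset M$ with $|X|\le m/4$.
\end{proposition}

\begin{proof}
The curve avoids $X$ with positive probability, so $k=\tau(M-X)\ge1$. We may assume $k\le m/4$. Put $L=\lfloor m/(4k)\rfloor$. Assign to each curve one element containing its starting point, and let the mass of an element be the probability that it is assigned. By Lemma~\ref{l:elim}(c), there is a set $X'$ of at most $Lk\le m/4$ elements such that each component of $M-X-X'$ has mass at most $1/L$.

With probability at least $1/2$, the curve meets no element of $X\cup X'$. The elements that it meets then lie in one long component. So the long components have total mass at least $1/2$, and there are at least $L/2$ of them. Lemma~\ref{l:long} gives $m/k\lesssim L\lesssim m^{1-1/p}$.
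\end{proof}

\subsection{Construction of thick meshes}
We refine wherever a random path is likely to pass. Comparing moduli across scales by means of annuli is a standard device; see \cite{BK}. Here we need annuli of many different sizes to be disjoint.

\begin{proposition}\label{p:curves}
Let $1<p<\Cdim S$ and $p'=p/(p-1)$. For every $m>1$ there is an $m$-thick mesh refined towards $S$ with $\lesssim m^{p'}$ elements.
\end{proposition}

\begin{proof}
Fix a large integer $J$, to be chosen in terms of $m$. No implied constant below depends on $J$.

\emph{Step 1: the random curve.}
The numbers $\Lambda_k=\Lambda_k(p)$ are finite, since the indicator function of the starting ball is admissible. By Theorem M(b), $\liminf\Lambda_k>0$. Hence there is $k\ge J+12$ with $\Lambda_k>0$ and
\begin{equation}\label{e:record}
\Lambda_{k-j}\le2\Lambda_k\qquad(0\le j\le J+5).
\end{equation}
Indeed, otherwise each sufficiently late term would be less than half of one of the preceding $J+5$ terms, and the sequence would tend to zero.

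Choose $\Gamma=\Gamma_{i,k}(x)$ with $\Mod_p\Gamma\ge\Lambda_k/2$. Rescale so that $2^{-i}=1$, and put $\delta=64\cdot2^{-k}$. Each step of a path has length at most $\delta$, and $\delta\le2^{-J}/64$. Keep only simple paths stopped at their first exit from $B(x,2)$; this does not change the modulus. For a probability distribution on these paths, write $\eta(v)=\Prob(v\in\gamma)$. By the minimax theorem,
\[
(\Mod_p\Gamma)^{-1/p}=\max_{\psi\ge0,\ \|\psi\|_p\le1}\ \min_\gamma\sum_{v\in\gamma}\psi(v)=\min_{\Prob}\|\eta\|_{p'}.
\]
Fix a minimizing distribution, so that
\begin{equation}\label{e:dual}
\Lambda_k^{1/p}\|\eta\|_{p'}\le2^{1/p}.
\end{equation}
Join consecutive vertices by segments. The resulting curve $\gamma$ has diameter at least one and lies in the cube $R$ of side $8$ centred at $x$. Take $R$ as the root, and put
\[
T=\{c\text{ dyadic in }R:\ c\cap S\ne\emptyset,\ \Prob(\gamma\text{ meets }5c)>1/m\}.
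\]
This family contains $R$ and is closed under taking parents. Let $T_J$ consist of its members with $2^{-J}\le h_c\le1/8$.

\emph{Step 2: disjoint shells.}
Classify the cubes of $T_J$ by their level modulo $6$, and by their integer position in each coordinate modulo $7$. Since $2^6\equiv1\pmod 7$, the cubes $7c$ of one class belong to a nested sequence of grids. Any two of them are nested or have disjoint interiors, so inclusion makes the class a forest. In a finite forest, at least half of the nodes have at most one child. Let $F$ be the set of these nodes in the largest class. Then $|F|\gtrsim|T_J|$.

For $c\in F$ and $h=h_c$, consider the two shells
\[
\{z:|\dist(z,c)-\tfrac94h|\le\tfrac18h\},\qquad\{z:|\dist(z,c)-\tfrac{11}4h|\le\tfrac18h\}.
\]
They lie in the interior of $7c$, at distance $h/4$ from each other. If $7c$ has a child in the forest, that child has diameter at most $7h/64$ and misses one shell. Let $\Sigma_c$ be such a shell, or either shell if there is no child. The shells $\Sigma_c$, $c\in F$, are pairwise disjoint.

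\emph{Step 3: counting the marked cubes.}
Let $c\in F$, and write $h_c/32=2^{-j}$, so that $8\le j\le J+5$. For each of the boundedly many points $y\in V_{i+j}\cap7c$, let $\psi_y$ be an optimal function for $\Gamma_{i+j,k-j}(y)$. By \eqref{e:record}, $\|\psi_y\|_p^p\le2\Lambda_k$.

Suppose that $\gamma$ meets $5c$. It also leaves $7c$, since $7h_c<1$. So it has a vertex $v$ whose distance to $c$ is within $\delta$ of the middle value for $\Sigma_c$. Choose $y\in V_{i+j}$ with $|v-y|<2^{-j}$; then $y\in7c$. Follow $\gamma$ from $v$, in a suitable direction, until its first vertex outside $B(y,2^{1-j})$. This subpath belongs to $\Gamma_{i+j,k-j}(y)$. Its vertices lie in $\Sigma_c$, because $3\cdot2^{-j}+2\delta\le h_c/8$. Taking expectations and using H\"older's inequality, we obtain
\[
\frac1m<\Prob(\gamma\text{ meets }5c)\le\sum_y\sum_{v\in\Sigma_c}\psi_y(v)\eta(v)
\lesssim\Lambda_k^{1/p}\Big(\sum_{v\in\Sigma_c}\eta(v)^{p'}\Big)^{1/p'}.
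\]
Raise this to the power $p'$ and sum over $F$. The shells are disjoint, so \eqref{e:dual} gives $|F|\lesssim m^{p'}$. Hence $T$ has at most $C_1m^{p'}$ members of side at least $2^{-J}$, with $C_1$ independent of $J$ and $m$.

Choose $J>C_1m^{p'}$. Then $T$ contains no cube of side $2^{-J}$, since such a cube has more than $J$ ancestors. Thus $T$ is a marking, and $|M(T)|\lesssim m^{p'}$ by (M1).

\emph{Step 4: thickness.}
Let $e$ be an element of $M(T)$ met by one of the curves. By (M1), $h_e\ge2^{-J}$. Some vertex of that curve, which is a point of $S$, lies within $\delta<h_e/2$ of $e$. A dyadic cube $c$ of side $h_e/2$ containing this vertex must touch $e$. Hence $e\subset5c$, and $c\notin T$ by (M2). It follows that $\Prob(\gamma\text{ meets }e)\le1/m$.
\end{proof}

\subsection{From a part of a mesh to a whole mesh}
\begin{lemma}\label{l:hull}
Let $U$ be a connected set of elements of a mesh refined towards $S$. There is a mesh $M'$ refined towards $S$ with $|M'|\lesssim|U|$ and $\tau(U)\le2^d\tau(M')$.
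\end{lemma}

\begin{proof}
For $e\in U$, use (M1) to choose a marked cube $t(e)$ of side $2h_e$ touching the parent of $e$. Let $E$ be the union of these cubes and parents, and let $D$ be the diameter of the union of $U$. Then $\diam E\lesssim D$. Let $H$ be the least dyadic side length that is at least $\diam E$. If $H=h_R$, put $R'=R$. Otherwise let $R'\subset R$ be a cube that contains $E$ and is made of $2^d$ dyadic cubes of side $H$. With root $R'$, mark all cubes that contain some $t(e)$. Call this marking $T'$, and put $M'=M(T')$.

Since $h_{R'}\lesssim D$, boundedly many cubes of $T'$ have side at least $D/5$. Let $c\in T'$ be smaller, with $t(e)\subset c$. Then $e\subset3c$, while $U$ is not contained in $5c$. Follow a simple path in $U$ from $e$ to the first element that has side at least $h_c$ or is not contained in $5c$. By $1$-irregularity, all elements on this path have side at most $h_c$ and lie in $7c$. Their sides sum to at least $h_c$. Therefore
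\[
1\le\sum_{e'\in U:\ e'\subset7c,\ h_{e'}\le h_c}\frac{h_{e'}}{h_c}.
\]
When we sum over $c$, each $e'$ contributes at most $2\cdot7^d$. Hence $|M'|\lesssim|T'|\lesssim|U|$.

Assign to $e\in U$ the elements of $M'$ whose interiors meet $e$. An element of $M'$ that properly contains $e$ touches $t(e)$, so it has side at most $2h_e$ by (M2). Thus Lemma~\ref{l:elim}(d) applies with $b=2^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
For every $p>Q$, Lemma~\ref{l:weight}, Proposition~\ref{p:sep} and Lemma~\ref{l:nd} give $\alpha(S)\le1-1/p$. This proves the upper bound. If $Q<3/2$, we can take $p<3/2$, and Lemma~\ref{l:nd} gives linear cost.

Fix $\alpha\in(\alpha(S),1)$. Applying Lemma~\ref{l:hull} to each component, we find that every set $U$ of elements of a mesh refined towards $S$ satisfies
\begin{equation}\label{e:her}
\tau(U)\lesssim|U|^\alpha .
\end{equation}
By Lemma~\ref{l:elim}(c), we can therefore halve $U$: deleting $\lesssim|U|^\alpha$ elements leaves components of size at most $|U|/2$. Lemma~\ref{l:nd} gives $\beta(S)\le\max\{1,3\alpha\}$. Conversely, $W(M)\ge\max\{|M|,\tau(M)^3/3\}$, and there are arbitrarily large meshes. This proves the identity in \eqref{e:main}.

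For the lower bound we may assume $Q>1$. Choose $1<p_1<Q<p_2$. Proposition~\ref{p:curves} gives an $m$-thick mesh $M$ with $|M|\lesssim m^{1+1/(p_1-1)}$. Halve its components repeatedly until none has more than $\rho$ elements, where $\rho\ge1$. The pieces with size in $(2^i\rho,2^{i+1}\rho]$ are disjoint. So the set $X$ of deleted elements satisfies
\[
|X|\lesssim\sum_{i\ge0}|M|\,(2^i\rho)^{\alpha-1}\lesssim|M|\,\rho^{\alpha-1}.
\]
Take $\rho^{1-\alpha}=Cm^{1/(p_1-1)}$, with a constant $C$ so large that $|X|\le m/4$. Proposition~\ref{p:thick}, applied with a $p_2$-weight, and \eqref{e:her} give
\[
m^{1/p_2}\lesssim\tau(M-X)\lesssim\rho^\alpha\lesssim m^{\frac{\alpha}{(1-\alpha)(p_1-1)}}.
\]
Since $m$ is arbitrary, $\alpha/(1-\alpha)\ge(p_1-1)/p_2$. Letting $p_1,p_2\to Q$ and $\alpha\to\alpha(S)$ yields $\alpha(S)\ge(Q-1)/(2Q-1)$. This exceeds $1/3$ when $Q>2$. \qed

\section{Extremal singularities}\label{a:sharp}
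This appendix proves Theorem~\ref{t:sharp}. Both constructions work in every sufficiently large ambient dimension.

\subsection{A travelling Cantor set}
An \emph{$h$-chain} is a finite sequence of points with consecutive distances at most $h$. A set $K$ is \emph{uniformly disconnected} if all its $h$-chains have diameter $\lesssim h$, for all $h>0$. For such sets we can improve on Proposition~\ref{p:sep} by cutting out boxes that are long in time.

\begin{proposition}\label{p:dust}
Let $K$ be compact and uniformly disconnected, with covering exponent $s>0$. Let $S\subset\R^d$ be a bi-Lipschitz image of $K\times[0,1]$. Then the conclusion of Proposition~\ref{p:sep} holds with $\lesssim n^{s/(2s+1)}$ deleted elements.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Let $(y_e,t_e)\in K\times[0,1]$ be the preimage of $x_e$. There is a constant $C_0$ such that the preimages for touching elements $e,e'$ are within $C_0h_e$ of each other. An \emph{$H$-cluster} is a maximal subset of $K$ connected by $C_0H$-chains. It has diameter $\lesssim H$. Distinct $H/2$-clusters are more than $C_0H/2$ apart, so an $H$-cluster contains boundedly many of them.

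Put $\lambda=n^{s/(2s+1)}$. For $H\in2^{\mathbb Z}h_R$, an $H$-cluster $D$ and an interval $I$, define the box
\[
U(H,D,I)=\{e\in U:\ h_e\le H,\ y_e\in D,\ t_e\in I\}.
\]
Take the least $H$ for which some box with $|I|=\lambda H$ has at least $\kappa n$ elements, and fix such a box. By the covering bound, $U(H,D,3I)$ has $\lesssim\lambda2^{i(s+1)}$ elements of side $2^{-i}H$. In particular, it has $\lesssim\lambda$ elements of side $H$. Its other elements are covered by boundedly many boxes of scale $H/2$ and duration $\lambda H/2$. By minimality of $H$, we get $|U(H,D,3I)|\le C\lambda+C\kappa n\le n/2$ for small $\kappa$.

Extend $I$ at both ends by a length chosen uniformly in $[0,\lambda H]$, obtaining $I'$. Delete the elements of $U(H,D,I')$ that have a neighbour in $U$ outside this box. The components then have the required size. If a deleted element $e$ has side less than $H$, its neighbours have side at most $H$ and belong to the same cluster. So $t_e$ is within $C_0h_e$ of an end of $I'$, an event of probability $\lesssim h_e/(\lambda H)$. The expected number of deleted elements is therefore
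\[
\lesssim\lambda+\sum_{i\ge1}\frac{2^{-i}}{\lambda}\min\{n,\lambda2^{i(s+1)}\}
\lesssim\lambda+(n/\lambda)^{s/(s+1)}=2\lambda.\qedhere
\]
\end{proof}

Given $Q>1$, let $K$ be a self-similar Cantor set with separated pieces and dimension $s=Q-1$. It is $s$-regular and uniformly disconnected. The product $S_-=K\times[0,1]$ of a compact $s$-regular set with an interval has conformal dimension $s+1=Q$; see \cite[Section 4.1]{MT}. Proposition~\ref{p:dust} and Lemma~\ref{l:nd} give $\alpha(S_-)\le(Q-1)/(2Q-1)$, and Theorem~\ref{t:main} gives equality.

\subsection{A singularity satisfying a Poincar\'e inequality}
For each $Q>1$, Laakso \cite{Laakso} constructed a compact geodesic $Q$-regular space $(Z,\theta)$ whose regular probability measure $\mu$ satisfies
\begin{equation}\label{e:PI}
\int|u-\bar u|\,d\mu\lesssim\int\operatorname{Lip}u\,d\mu
\end{equation}
for all Lipschitz functions $u$. Here $\bar u$ is the mean and $\operatorname{Lip}u$ is the pointwise Lipschitz constant. By Assouad's theorem \cite{Assouad}, $(Z,\theta^{1/2})$ has a bi-Lipschitz embedding in some $\R^d$. Identify $Z$ with its image $S_+$. The metric $\theta$ is quasisymmetric, so $\Cdim S_+\le Q$.

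Fix a root containing $S_+$, and put $M=\mathcal G_{S_+}(r)$ and $\varepsilon=4^{-r}$. Then $|M|\approx\varepsilon^{-Q}$, and each element meets $S_+$ in a set of $\theta$-diameter $\lesssim\varepsilon$. Transfer $\mu$ to $M$ by assigning each point to one element containing it. By Lemma~\ref{l:elim}(c), deleting a set $X$ of at most $3\tau(M)$ elements leaves components of mass at most $1/3$. Let $Z_X$ be the part of $Z$ covered by $X$, and let $Y$ be its closed $\varepsilon$-neighbourhood in the metric $\theta$. Then $\mu(Y)\lesssim|X|\varepsilon^Q$.

If $\mu(Y)>1/12$, then $|X|\gtrsim\varepsilon^{-Q}$. Otherwise choose a union of components with mass between $1/3$ and $2/3$, and let $E$ be the part of $Z\setminus Z_X$ that it covers. The set $E$ is open and closed in $Z\setminus Z_X$, so a geodesic leaving $E$ meets $Z_X$. Hence
\[
u=\mathbf 1_E\min\{1,\theta(\cdot,Z_X)/\varepsilon\}
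\]
is $1/\varepsilon$-Lipschitz and locally constant outside $Y$. It takes each of the values $0$ and $1$ on a set of measure at least $1/4$. By \eqref{e:PI}, $1\lesssim|X|\varepsilon^{Q-1}$.

In both cases $\tau(M)\gtrsim|M|^{1-1/Q}$. The upper bound in Theorem~\ref{t:main} now forces $\Cdim S_+=Q$ and $\alpha(S_+)=1-1/Q$. This proves Theorem~\ref{t:sharp}. \qed

For an integer $q\ge2$, the same argument applies to a flat cube $[0,1]^q$ with its own metric and $\varepsilon=2^{-r}$. So the exponent $3(q-1)/q$ of \cite{SPRP} is optimal for flat singularities.

\section{Comparison of space--time formulations and time--marching schemes}\label{a:st}
This appendix proves Theorem~\ref{t:st}.

\subsection{Reduction to a stationary singularity}
For an element $e$ of $\mathcal G_S(r)$ and any $x\in e$,
\begin{equation}\label{e:size}
h_e\approx2^{-r}+\dist(x,S).
\end{equation}
Indeed, (M1) gives $h_e\ge2^{-r}$ and $\dist(x,S)\le4h_e$. If $h_e\ge2^{2-r}$ and $\dist(x,S)<h_e/2$, then a marked cube of side $h_e/2$ touches $e$, contrary to (M2).

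Let $G=\mathcal G_K(r)$, with root $[0,1]^{d-1}$. Let $P$ be the space--time mesh with elements $e\times I$, where $e\in G$ and $I\subset[0,1]$ is a dyadic interval of length $h_e$. It is graded at $K\times[0,1]$. By \eqref{e:size} for $K$ and for $S$, an element $e$ of $P$ and an element of $\mathcal G_S(r)$ meeting $\Psi(e)$ have comparable sides. Assigning to $e$ all elements that meet $\Psi(e)$ therefore satisfies Lemma~\ref{l:elim}(d) with bounded $b$. The same holds for $\Psi^{-1}$, and for the restrictions of both maps to a fixed time. Consequently
\[
N\approx|P|,\qquad\Wst\approx W(P),\qquad\Wtm\approx2^rW(G).
\]
By regularity, $K$ meets $\approx2^{js}$ cubes of level $j$. Hence $N\approx2^{r(s+1)}$, while $|G|\approx2^{rs}$ for $s>0$ and $|G|\approx r$ for $s=0$. Since $\Cdim K\le s$, Theorem~\ref{t:main} gives
\begin{equation}\label{e:tm}
\Wtm\approx rN\quad(s=0),\qquad\Wtm\approx N\quad(0<s\le1).
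\end{equation}

\subsection{Singularities of dimension below one}
Let $s<1$. An $h$-chain of diameter $\rho\ge h$ needs $\gtrsim\rho/h$ balls of radius $h$ to cover it. The covering bound gives $\rho/h\lesssim(\rho/h)^s$, so $K$ is uniformly disconnected. Apply Proposition~\ref{p:dust} with a covering exponent $s_1\in(s,1)$. Since $s_1/(2s_1+1)<1/3$, Lemma~\ref{l:nd} gives linear cost for every mesh refined towards $S$. Together with \eqref{e:tm}, this proves the first two rows of Table~\ref{tab:st}.

\subsection{A lower bound for the space--time mesh}
Let $s\ge1$, and fix an ordering attaining $W(P)$. Let $1\le u\le r$. Each of the $\approx2^{(r-u)s}$ spatial cubes of level $r-u$ that meet $K$ contains $\lesssim2^{us}$ elements of $G$ of side $2^{-r}$. Together they contain $\gtrsim2^{rs}$ such elements. So $\gtrsim2^{(r-u)s}$ of these cubes $c$ each contain $m_c\gtrsim2^{us}$ of them.

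For each such $c$ and each dyadic time interval $I$ of length $h_c$, restrict $P$ to the window $c\times I$. This gives $\gtrsim2^{(r-u)(s+1)}$ disjoint meshes graded at $K\times[0,1]$. Each is $m_c$-thick: choose one of the $m_c$ small elements uniformly, and take the segment through its centre in the time direction.

The set $K\times[0,1]$ has covering exponent $s+1$, so it has an $(s+1)$-weight. Put $k_u=c_0\,2^{us/(s+1)}$ with a small constant $c_0>0$. By Proposition~\ref{p:thick} and Lemma~\ref{l:elim}(b), more than $m_c/4$ elements $v$ of each window have $f_v>k_u$. Thus
\[
\#\{v\in P:f_v>k_u\}\gtrsim2^{(r-u)(s+1)}2^{us}\approx2^{-u}N.
\]
The numbers $k_u$ grow geometrically, so $f_v^2\gtrsim\sum_{u:\,k_u<f_v}k_u^2$. Summing over $v$ gives
\begin{equation}\label{e:stlow}
\Wst\gtrsim N\sum_{u=1}^r2^{u(s-1)/(s+1)}.
\end{equation}
This proves the bounds on $\Wst$ in the last two rows of Table~\ref{tab:st}. With \eqref{e:tm}, it also gives the ratio for $s=1$.

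\subsection{An inequality between the two costs}
\begin{lemma}\label{l:lift}
If $s>1$, then $W(P)\gtrsim\big(r^{-5}W(G)\big)^{1+1/s}$.
\end{lemma}

\begin{proof}
Call a separator of a graph $A$ \emph{balanced} if it leaves components of size at most $\frac34|A|$. Apply Lemma~\ref{l:nd} to $G$, using a smallest balanced separator in every piece. There are $\mathcal O(r)$ generations and $\mathcal O(r)$ dyadic ranges of separator sizes. So, for some $\nu,\sigma\ge1$, there are $\nu$ disjoint pieces with no balanced separator smaller than $\sigma$, and
\begin{equation}\label{e:pieces}
\nu\sigma^3\gtrsim r^{-5}W(G).
\end{equation}

Let $j\in\{0,\dots,r\}$ be the largest index such that at most $\nu\sigma/4$ elements of $G$ have side greater than $2^{-j}$. Then $2^{js}\gtrsim\nu\sigma$. For $j<r$ this follows from maximality, and for $j=r$ from $\nu\sigma\le|G|$. At least $\nu/2$ of our pieces contain at most $\sigma/2$ of these large elements. Remove the large elements from one such piece, and call the rest $A$. Every balanced separator of $A$ has at least $\sigma/2$ elements.

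The set $K$ has an $s$-weight. By Proposition~\ref{p:sep}, Lemma~\ref{l:nd} and Lemma~\ref{l:elim}(c), $A$ has a balanced separator of size $\lesssim|A|^{1-1/s}$. Hence $|A|\gtrsim\sigma^{s/(s-1)}\ge\sigma^{1+1/s}$. Let $\lambda$ be the largest power of two not exceeding $\min\{2^j,\sigma^{1/s}\}$. Then $\lambda\approx\sigma^{1/s}$ and $|A|\gtrsim\lambda\sigma$.

Divide time into $2^j/\lambda$ slabs of duration $\lambda2^{-j}$. In one slab, let $\widehat A$ consist of the elements $e\times I$ of $P$ with $e\in A$. For a fixed $e$ these elements form a connected \emph{column}. All sides in $A$ are at most $2^{-j}$, so $\widehat A$ has $\lambda$ disjoint cross-sections, each a copy of $A$. We claim that
\begin{equation}\label{e:slab}
\tau(\widehat A)\gtrsim\lambda\sigma.
\end{equation}
By Lemma~\ref{l:elim}(c), there is $X\subset\widehat A$ with $|X|\le2\tau(\widehat A)$ such that each component of $\widehat A-X$ contains at most half of the first cross-section. If $|X|>|A|/4$, then \eqref{e:slab} follows. Otherwise take a cross-section containing at most $|X|/\lambda$ elements of $X$, delete these elements, and consider one component of what remains of it. Those of its elements whose columns avoid $X$ are joined to distinct elements of the first cross-section, all in one component of $\widehat A-X$. There are at most $|A|/2$ of them. At most $|X|\le|A|/4$ columns meet $X$. We have thus found a balanced separator of $A$, so $|X|/\lambda\ge\sigma/2$. This proves \eqref{e:slab}.

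The graphs $\widehat A$ for different pieces and slabs are disjoint. By Lemma~\ref{l:elim}(a),
\[
W(P)\gtrsim\nu\,\frac{2^j}{\lambda}\,(\lambda\sigma)^3
\gtrsim\nu\sigma^3\,(\nu\sigma)^{1/s}\sigma^{2/s}=(\nu\sigma^3)^{1+1/s}.
\]
Now use \eqref{e:pieces}.
\end{proof}

Since $2^r\approx N^{1/(s+1)}$, Lemma~\ref{l:lift} gives $\Wtm\lesssim r^5N^{1/(s+1)}\Wst^{s/(s+1)}$ for $s>1$. With \eqref{e:stlow}, we obtain
\[
\frac{\Wst}{\Wtm}\gtrsim r^{-5}\Big(\frac{\Wst}{N}\Big)^{1/(s+1)}\gtrsim r^{-5}\,2^{r(s-1)/(s+1)^2}.
\]
This completes the proof of Theorem~\ref{t:st}. \qed

\end{document}
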